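# Exact MAD-Bayes Inference with Many Overlapping Gaussian Clusters in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex exemplar-based relaxation of the MAD-Bayes Dirichlet Process mixture objective is known to be exact when clusters are separated by a gap. We study overlapping clusters whose number $K$ grows with the data. We take a Poisson sample of expected size $N$ from $K$ unit-variance spherical Gaussians in a fixed dimension $d\ge2$, with means at least $\Delta$ apart. We assume comparable weights, at least polylogarithmically many points per component, $\Delta^2$ at least a large constant times $\log\log N$, and a penalty in an explicit range. We prove two results. First, the relaxation fails to be exact with probability at most $Ke^{-\Delta^2/4}\,\mathrm{polylog}\,N+N^{-10}$. When $\log N=K^{o(1)}$ and $K^{1-o(1)}$ pairs of means are at nearly minimal distance, $\Delta^2=4\log K$ is a sharp threshold for exactness. Second, throughout our range of $\Delta$, a polynomial-time algorithm started from the relaxation finds, with high probability, the exact global minimizers of the exemplar-based objective and of the original DP-means objective. At the bottom of this range, $N/\mathrm{polylog}\,N$ points can be closer to a wrong mean than to their own.

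## 1. Introduction

Small-variance asymptotics turn MAP inference in a Dirichlet Process (DP) mixture into a k-means objective with a charge for each cluster (Kulis & Jordan, 2012; Broderick et al., 2013). Minimizing k-means is NP-hard even in the plane when $K$ is part of the input (Mahajan et al., 2012), and the general exact method takes time $N^{O(dK)}$ (Inaba et al., 1994). Yen et al. (2015) restricted the centers to data points and relaxed the problem to a convex program. They proved that the program is exact under a separation condition. They also found it exact on benchmark data, over whole bands of the penalty.

Existing theory does not cover overlapping clusters. The results of Nellore & Ward (2013), Awasthi et al. (2015) and Del Pia & Ma (2021) concern samples from disjoint balls, and prove exactness by showing that the program recovers the planted labels. For Gaussians in fixed dimension, recovering every label requires $\Delta^2$ of about $8\log N$ (Chen & Yang, 2021). Below that level, semidefinite relaxations have small error (Fei & Chen, 2018), which does not imply that they find the optimum. Del Pia & Ma (2021) ask whether the linear program still finds the optimum when clusters overlap, and name subgaussian mixtures as a model. De Rosa et al. (2024) observe the same unexplained exactness for a k-means relaxation. For many centers on unclustered uniform data, the k-median relaxation has a gap (Ahn et al., 1988).

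Other algorithms do not settle the matter either. In fixed dimension there are approximation schemes (Cohen-Addad et al., 2016) and exact algorithms for perturbation-stable inputs (Angelidakis et al., 2017; Friggstad et al., 2019). Stability requires each point to prefer its own center by a fixed factor, whereas overlapping clusters put points arbitrarily near a boundary.

This paper treats overlapping Gaussian mixtures with squared Euclidean loss, fixed dimension and growing $K$, under the assumptions of Section 2.2. For arrangements with many close pairs and $\log N=K^{o(1)}$, we locate the threshold of the convex program at $\Delta^2=4\log K$. It depends on the number of clusters and not on the number of points. We then show that the global optimum remains computable down to $\Delta^2=O(\log\log N)$. This also holds for the original objective with unrestricted centers, which the exemplar formulation was introduced to approximate.

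Several tools are borrowed. Our dual certificate is a version of the contribution function of Awasthi et al. (2015) and Del Pia & Ma (2021), although we use it only to localize the optimum. We also use the exactness of local marginal relaxations on forests (Wainwright & Jordan, 2008), dead-end elimination (Desmet et al., 1992; Goldstein, 1994), and the strategy of Beck (1991) of breaking a problem into small components.

Section 2 gives the objectives and the model. Section 3 states the threshold, Section 4 presents the algorithm, and Section 5 discusses their scope. The proofs are in the appendix.

## 2. Exemplar-Based MAD-Bayes

### 2.1. Objectives and Convex Relaxation

Let $X\subset\mathbb R^d$ be the data and $D(x,y)=|x-y|^2$. The DP-means problem is

$$\min_{S\subset\mathbb R^d\text{ finite}}\ \sum_{x\in X}\min_{y\in S}D(x,y)+\lambda|S|. \tag{1}$$

Its exemplar-based version is

$$\min_{S\subset X}\ \sum_{x\in X}\min_{y\in S}D(x,y)+\lambda|S|. \tag{2}$$

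The relaxation of Yen et al. (2015) is

$$\min_{W\ge0,\ W\mathbf 1=\mathbf 1}\ \sum_{x,y\in X}D(x,y)W_{xy}+\lambda\sum_{y\in X}\max_{x\in X}W_{xy}. \tag{3}$$

We call $\max_xW_{xy}$ the *mass* of $y$. In (1) and (2), each element of $S$ has mass one. Program (3) is *tight* if its value equals that of (2).

### 2.2. Overlapping Gaussian Mixtures

Fix $d\ge2$ and $B\ge1$. Let $a_1,\dots,a_K\in\mathbb R^d$, with $K\ge2$, be any points at pairwise distance at least $\Delta$. Independently for each $k$, component $k$ contributes a Poisson$(n_k)$ number of points from $\mathcal N(a_k,I)$, where $n\le n_k\le Bn$. Put $N=\sum_kn_k$ and $L=\log N$. We assume throughout that

$$A\log L\le\Delta^2\le L^2,\qquad n\ge L^A,\qquad Bn\le\lambda\le\Delta n,\qquad N\ge N_0, \tag{4}$$

where $A$ and $N_0$ are sufficiently large constants depending only on $d$ and $B$. The letters $c,C$ denote positive constants that depend only on $d$ and $B$. Since $\Delta$ is only a lower bound on the distances, the condition $\Delta\le L$ does not restrict the means.

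## 3. Optimality Guarantee

We first locate the optimal solutions of all three problems.

**Proposition 1.** *Under (4), there are deterministic points $\mu_k$ with $|\mu_k-a_k|\le e^{-c\Delta^2}$ such that the following holds with probability at least $1-N^{-19}$. Every optimal solution of (1), (2) or (3) has mass exactly one within distance $n^{-1/d}L^2$ of each $\mu_k$, and has no other mass.*

On this event the penalty selects $K$ clusters. The optimal solutions of (1), (2) and (3) are then those of K-means, K-medoids and the K-medoids linear program. Our results therefore apply to these three problems as well.

It remains to decide whether (3) splits a unit of mass among several nearby exemplars.

**Theorem 1.** *Assume (4).*

*(a) For every arrangement of the means,*
$$\Pr[(3)\text{ is not tight}]\le Ke^{-\Delta^2/4}L^C+N^{-10}.$$

*(b) If $M$ pairs of means are at distance at most $\Delta_1$, where $\Delta\le\Delta_1\le4\Delta/3$, then*
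$$\Pr[(3)\text{ is tight}]\le\exp\big(-Me^{-\Delta_1^2/4}L^{-C}\big)+N^{-10}.$$

Substituting $\Delta^2=\gamma\log K$ gives the threshold.

**Corollary 1.** *Let $K\to\infty$ with $\log N=K^{o(1)}$, $n\ge L^A$, $Bn\le\lambda\le\Delta n$ and $\Delta^2=\gamma\log K$ for a fixed $\gamma>0$. If $\gamma>4$, then (3) is tight with probability tending to one. If $\gamma<4$ and $K^{1-o(1)}$ pairs of means are at distance $(1+o(1))\Delta$, then (3) is tight with probability tending to zero.*

The condition on pairs holds, for example, when the means fill a cube of the lattice $\Delta\mathbb Z^d$. In that case the expected number of points closer to a wrong mean is $NK^{-\gamma/8-o(1)}$. Just above the threshold, the program is thus exact while about $N/\sqrt K$ points lie on the wrong side of a boundary.

The exponent can be read off the proof. The relative density at a boundary is about $\rho=e^{-\Delta^2/8}$. Boundary points can change the best exemplar of a cluster only when two candidates are nearly tied. When boundary points are plentiful, such a tie has probability about $\rho$. One tie is harmless, because a fractional optimum needs a cycle of tied clusters. The shortest cycle passes through two clusters and two boundary points, and has probability about $\rho^2$. When boundary points are scarce, the two factors of $\rho$ come from finding those two points together with the ties, and the product is the same.

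## 4. Algorithm

Below the threshold the convex program can be fractional, but the undecided choices form small groups that can be searched separately. Given centers $\hat y_1,\dots,\hat y_K$ and a radius $r$, put

$$I_r(x)=\{k:|x-\hat y_k|\le\min_j|x-\hat y_j|+2r\}.$$

A point $x$ is *private to $k$* if $I_r(x)=\{k\}$. It is *shared by $k$* if $k\in I_r(x)$ and $|I_r(x)|\ge2$.

**Algorithm 1: exact minimization of (1) and (2)**

1. Solve (3). Group the points of positive mass by joining those at distance at most one. Choose one point $\hat y_k$ from each group. Let $K$ be the number of groups and $\hat n=|X|/K$.
2. *To solve (2):*
   - Set $r=\hat n^{-1/d}\log^3|X|$. The candidates of cluster $k$ are the data points within $r$ of $\hat y_k$.
   - Discard a candidate $y$ of $k$ if some candidate $y'$ of $k$ satisfies
   $$\sum_{x\text{ private to }k}\big(D(x,y)-D(x,y')\big)>\sum_{x\text{ shared by }k}\big|D(x,y)-D(x,y')\big|.$$
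   - Among clusters with at least two remaining candidates, join those that share a point. In each connected component, try all choices of candidates and keep the best.
3. *To solve (1):*
   - Replace $\hat y$ by the result of $2\lceil\log|X|\rceil$ Lloyd steps. Set $r=\hat n^{-1}\log^{C_1}|X|$, where $C_1$ is a large constant depending on $d$ and $B$.
   - Assign each private point to its cluster. Join two shared points if their sets $I_r$ intersect.
   - In each connected component, try all assignments of the points $x$ to clusters in $I_r(x)$. Keep the one with the least within-cluster sum of squares, and return the cluster means.

The algorithm stops and reports failure if a search would exceed $|X|^C$ choices.

**Theorem 2.** *Algorithm 1 uses $|X|^{O(1)}$ real arithmetic operations, with an exponent depending only on $d$ and $B$. Under (4), with probability at least $1-N^{-10}$, it returns a global minimizer of (2) and a global minimizer of (1).*

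The algorithm is given neither $K$ nor $\Delta$. The theorem allows $K$ as large as $N/L^{O(1)}$ and $\Delta^2$ as small as $A\log\log N$.

## 5. Practical Issues

### 5.1. Model Selection

The mass of an optimal solution is non-increasing in $\lambda$ (Yen et al., 2015). Apply Proposition 1 at $\lambda=Bn$ and at $\lambda=\Delta n$. With high probability, every optimal solution for every intermediate penalty then has mass $K$, so the set of optimal solutions is constant on the band. In particular, (3) is tight on the whole band or nowhere on it.

### 5.2. Scope

Theorem 2 also holds for exactly $N$ independent draws from the mixture, with failure probability $N^{-9}$, because conditioning on $|X|=N$ costs a factor $O(\sqrt N)$. Theorem 1 is proved only for the Poisson model. The constants are not optimized, and we report no experiments. Growing dimension, constant separation, unsquared distances and the hierarchical DP are not covered.

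**Conclusion.** For Gaussian mixtures satisfying (4), the convex exemplar program does not need to recover the labels in order to be exact. Its failures require short cycles of nearly tied clusters. Near ties remain local well below the threshold, which makes exact MAD-Bayes inference possible in polynomial time.

## References

Ahn, S., Cooper, C., Cornuéjols, G., and Frieze, A. Probabilistic analysis of a relaxation for the k-median problem. *Mathematics of Operations Research*, 13, 1988.

Angelidakis, H., Makarychev, K., and Makarychev, Y. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.

Awasthi, P., Bandeira, A. S., Charikar, M., Krishnaswamy, R., Villar, S., and Ward, R. Relax, no need to round: Integrality of clustering formulations. *ITCS*, 2015.

Beck, J. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2, 1991.

Broderick, T., Kulis, B., and Jordan, M. I. MAD-Bayes: MAP-based asymptotic derivations from Bayes. *ICML*, 2013.

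Chen, X. and Yang, Y. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67, 2021.

Cohen-Addad, V., Klein, P. N., and Mathieu, C. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *FOCS*, 2016.

De Rosa, A., Khajavirad, A., and Wang, Y. On the power of linear programming for K-means clustering. arXiv:2402.01061, 2024.

Del Pia, A. and Ma, M. K-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547, 2021.

Desmet, J., De Maeyer, M., Hazes, B., and Lasters, I. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356, 1992.

Fei, Y. and Chen, Y. Hidden integrality and semi-random robustness of SDP relaxation for sub-Gaussian mixture model. arXiv:1803.06510, 2018.

Friggstad, Z., Khodamoradi, K., and Salavatipour, M. R. Exact algorithms and lower bounds for stable instances of Euclidean k-means. *SODA*, 2019.

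Goldstein, R. F. Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophysical Journal*, 66, 1994.

Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

Kulis, B. and Jordan, M. I. Revisiting k-means: New algorithms via Bayesian nonparametrics. *ICML*, 2012.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Mahajan, M., Nimbhorkar, P., and Varadarajan, K. The planar k-means problem is NP-hard. *Theoretical Computer Science*, 442, 2012.

Nellore, A. and Ward, R. Recovery guarantees for exemplar-based clustering. arXiv:1309.3256, 2013.

Vavasis, S. A. and Ye, Y. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

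Yen, I. E. H., Lin, X., Zhong, K., Ravikumar, P., and Dhillon, I. S. A convex exemplar-based approach to MAD-Bayes Dirichlet process mixture models. *ICML*, 2015.

## A. Notation and Basic Estimates

Write $\mathbb B(z,r)$ for a closed ball, and put

$$\rho=e^{-\Delta^2/8},\qquad\varepsilon=n^{-1/d},\qquad t=\varepsilon L^2.$$

The constants $c,C$ never depend on $A$. The letter $\xi$ stands for any quantity of absolute value at most $L^C(e^{-c\Delta^2}+\varepsilon)$. Only finitely many constants occur, so we may fix $A$ such that every $\xi$ is at most $L^{-10}$. Since $d\ge2$, each of $\rho$, $n^{-1/2}$ and $1/(n\varepsilon)$ is of this type.

A ball of radius $CL$ contains at most $L^C$ means. We also use

$$|D(x,y)-D(x,y')|\le7L|y-y'|\quad\text{if }|x-y|\le3L,\ |y-y'|\le1. \tag{5}$$

**The process.** Let $\delta(x)$ be the distance from $x$ to the nearest mean, and let $\Omega=\{\delta\le L\}$. All data lie in $\Omega$ except with probability $Ne^{-L^2/3}$. We therefore take $X$ to be the Poisson process with intensity $f(x)=1_\Omega(x)\sum_kn_k\varphi(x-a_k)$, where $\varphi$ is the standard Gaussian density. By packing,

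$$f(x)\le Cn(1+\delta(x))^de^{-\delta(x)^2/2}. \tag{6}$$

The Mecke formula (Last & Penrose, 2017, Chapter 4) states that, for measurable $g\ge0$,

$$\mathbb E\sum_{x_1,\dots,x_j\in X\text{ distinct}}g\big(x_1,\dots,x_j,X\setminus\{x_1,\dots,x_j\}\big)=\int\mathbb E\,g(x_1,\dots,x_j,X)\prod_if(x_i)\,dx_i.$$

**Reference centers.** Let $\mathcal Y=\prod_k\mathbb B(a_k,2/\Delta)$. For $y\in\mathcal Y$, the Voronoi cell of $y_k$ contains $\mathbb B(a_k,\Delta/3)$, and $\delta(x)\ge|x-a_k|-4/\Delta$ on the cell. By (6), the cell has $f$-mass $n_k(1+O(e^{-c\Delta^2}))$, and its $f$-centroid is within $e^{-c\Delta^2}$ of $a_k$.

Brouwer's theorem now gives $\mu\in\mathcal Y$ such that each $\mu_k$ is the $f$-centroid of its cell $V_k$. Put $B_k=\mathbb B(\mu_k,t)$ and $U_k=\mathbb B(\mu_k,1)$. On $U_k$ we have $cn\le f\le Cn$.

**Near ties.** For $y\in\mathcal Y$ and $0<w\le1$, define

$$I(x;y,w)=\{k:D(x,y_k)\le\min_jD(x,y_j)+w\},$$
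$$T_k(y,w)=\{x\in\Omega:k\in I(x;y,w),\ |I(x;y,w)|\ge2\}.$$

If $x\in\Omega$ and $k\in I(x;y,w)$, then $|x-a_k|\le L+1$.

**Lemma 1.** *We have $\int_{T_k(y,w)}f\le L^Cn\rho w$. With probability at least $1-N^{-20}$, for all $k$, $y\in\mathcal Y$ and $0<w\le1$,*

$$|X\cap T_k(y,w)|\le L^C(n\rho w+1). \tag{7}$$

*Proof.* Let $x\in T_k(y,w)$. The two smallest values of $D(x,y_j)$ differ by at most one, and the larger is at least $(\Delta/2-2/\Delta)^2$. Hence $\delta(x)\ge\Delta/2-10/\Delta$, and (6) gives $f(x)\le L^Cn\rho$.

Also $x\in\mathbb B(a_k,2L)$, and $x$ is within $w$ of the bisector of $y_k$ and $y_l$ for one of at most $L^C$ indices $l$. This proves the first bound.

For the second, intersect slabs with $\mathbb B(a_k,2L)\cap\{\delta\ge\Delta/2-10/\Delta\}$. Round the hyperplanes to precision $N^{-2}$, and enlarge the widths to powers of two that are at least $1/N$. This leaves $N^C$ sets. A Poisson variable of mean $m$ exceeds $6m+L^2$ with probability at most $2^{-L^2}$, so a union bound finishes the proof. ∎

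Let $N_k$ and $\bar x_k$ be the size and the mean of $X\cap V_k$. Bernstein's inequality and the Poisson void probability show that, with probability at least $1-N^{-20}$, we have $N/2\le|X|\le2N$ and, for all $k$,

$$0.9n\le N_k\le1.1Bn,\quad|\bar x_k-\mu_k|\le\varepsilon L,\quad|X\cap U_k|\ge cn,\quad X\cap\mathbb B(\mu_k,\varepsilon L)\ne\emptyset. \tag{8}$$

Fix a point $y_k^\circ$ in the last set. Let $\mathcal G$ be the event that (7) and (8) hold, together with (10) and (14) below. Its failure probability, including the truncation to $\Omega$, is at most $N^{-19}$.

## B. Proof of Proposition 1

### B.1. Duality

Represent a solution by its masses, viewed as a finitely supported measure $\nu$. Its cost is $F(\nu)=\sum_{x\in X}\ell(x,\nu)+\lambda|\nu|$, where

$$\ell(x,\nu)=\min_{0\le\omega\le\nu,\ |\omega|=1}\int D(x,y)\,d\omega(y)=\max_{b\in\mathbb R}\Big\{b-\int(b-D(x,y))_+\,d\nu(y)\Big\}.$$

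The maximizers are the numbers $b$ with $\nu\{y:D(x,y)<b\}\le1\le\nu\{y:D(x,y)\le b\}$.

For a function $b$ on $X$, put $G_b(y)=\sum_{x\in X}(b(x)-D(x,y))_+$. If each $b(x)$ is a maximizer for $\nu'$, then every $\nu$ satisfies

$$F(\nu)-F(\nu')\ge\int(\lambda-G_b)\,d(\nu-\nu'). \tag{9}$$

### B.2. An Approximate Certificate

Let $m(x)$ be the difference between the two smallest values of $D(x,\mu_j)$. Put $s_k=\lambda/n_k\in[1,\Delta]$, and define

$$\beta(x)=D(x,\mu_k)+\min\{m(x)/2,\ s_k\}\qquad(x\in V_k).$$

Write $G=G_\beta$. Its summands lie in $[0,2L^2]$ and vanish unless $|x-y|\le2L$. In particular, $G(y)=0$ when $y$ is more than $4L$ from all the $\mu_k$. Elsewhere, apply Bernstein's inequality on a grid of spacing $N^{-2}$. With probability at least $1-N^{-20}$ this gives

$$\sup_y|G(y)-\mathbb EG(y)|\le\xi n. \tag{10}$$

Only points of $V_k$ contribute to $G(\mu_k)$, and $m(x)/2\ge s_k$ on $\mathbb B(a_k,\Delta/3)$. Hence

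$$|G(\mu_k)-\lambda|\le\xi n. \tag{11}$$

Now fix $y$. Let $\mu_k$ be its nearest reference center, and put $u=|y-\mu_k|$.

**Far points.** We claim that

$$G(y)\le\lambda-nL^{-5}\qquad\text{if }u\ge L^{-2}. \tag{12}$$

We may assume $u\le4L$. For a standard normal $Z$, let $\psi(u)=\mathbb E(1-u^2+2uZ)_+$. For $u>0$, the Cauchy–Schwarz inequality gives $\mathbb E|1-u^2+2uZ|<1+u^2$, so $\psi(u)<1$. Moreover $\psi(u)=1-u^2+o(u^2)$ at zero, and $\psi(u)\to0$ at infinity. Therefore $\psi(u)\le1-c\min(1,u^2)$.

For every $l$ we have $\beta(x)\le D(x,\mu_l)+\Delta$, and $\beta(x)\le D(x,\mu_l)+s_l$ on $V_l$. Also

$$D(x,\mu_l)-D(x,y)=-|y-\mu_l|^2+2(y-\mu_l)\cdot(x-\mu_l).$$

Thus component $k$ contributes at most $n_k(s_k-1+\psi(u)+\xi)$ to $\mathbb EG(y)$.

Any other component $l$ has $u_l=|y-\mu_l|\ge\Delta/3$. It contributes at most $n_l\,\mathbb E(4u_l-u_l^2+2u_lZ)_+\le n_le^{-u_l^2/10}$, and these terms sum to $\xi n$. Since $n_ks_k=\lambda$, (12) follows from (10).

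**Near points.** We claim that, if $u\le L^{-2}$,

$$G(\mu_k)-G(y)=N_k\big(|y-\bar x_k|^2-|\mu_k-\bar x_k|^2\big)-E,\qquad0\le E\le L^Cu(n\rho u+1). \tag{13}$$

Put $g=\beta(x)-D(x,\mu_k)$ and $h=D(x,y)-D(x,\mu_k)$. Then $g\ge0$ on $V_k$ and $g\le0$ elsewhere. Consequently $(g-h)_+-(g-h)1_{V_k}(x)$ lies between $0$ and $(|h|-|g|)_+$.

This difference vanishes unless $|x-\mu_k|\le3L$, and in that case $|h|\le7Lu<1$. On $V_k$, the inequality $|g|<7Lu$ forces $m(x)<14Lu$. On another cell $V_l$, we have $|g|\ge(D(x,\mu_k)-D(x,\mu_l))/2$. So only points of $T_k(\mu,14Lu)$ contribute to $E$, and (7) proves (13).

In particular, $E\le\xi n\max(u,t)^2$. Together with (8), this gives three estimates:

- $G(y)\le G(\mu_k)-nt^2/2$ if $t\le u\le L^{-2}$;
- $G(y)\le G(\mu_k)+nt^2/100$ if $y\in B_k$;
- $G(y_k^\circ)\ge G(\mu_k)-nt^2/100$.

### B.3. An Exchange

Suppose $\nu$ does not have the form asserted in the proposition. Construct $\nu'$ as follows.

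- Delete all mass outside the balls $B_k$.
- If $\nu(B_k)\ge1$, reduce the mass in $B_k$ to one. When $\nu$ is integral, do so by keeping one center.
- If $\nu(B_k)<1$, add the missing mass at $y_k^\circ$, and call $k$ *deficient*.

Then $\nu'\ne\nu$, and $\nu'$ is feasible for whichever of (1), (2), (3) is under consideration.

If $m(x)>20Lt$, then (5) shows that $\beta(x)$ is a maximizer for $\nu'$, and we take $b(x)=\beta(x)$. Otherwise we take any maximizer. It lies within $40Lt$ of $\beta(x)$. By (7), uniformly in $y$,

$$|G_b(y)-G(y)|\le L^Ct(n\rho t+1)=\xi nt^2.$$

Next add a constant $\tau_k$ to $b$ on $X\cap U_k$, chosen so that

$$G(\mu_k)+\tau_k|X\cap U_k|=\lambda\pm nt^2/10,$$

with the plus sign exactly when $k$ is deficient. By (8) and (11), $|\tau_k|\le\xi$. Since $s_k\ge1$ and $m(x)\ge\Delta^2/2$ on $U_k$, the new values are still maximizers. For each $k$, these changes add exactly $\tau_k|X\cap U_k|$ to $G_b$ on $\mathbb B(\mu_k,L^{-2})$. They change $G_b$ by at most $\xi n$ anywhere.

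By (12) and the three estimates, $G_b<\lambda$ outside the balls and on every non-deficient ball. Also $G_b(y_k^\circ)>\lambda$ for every deficient $k$. The right side of (9) is therefore positive, so $\nu$ is not optimal. ∎

## C. Proof of Theorem 1(a)

### C.1. Links and Ambiguous Clusters

Put $R=\varepsilon L^5$, $w=\varepsilon L^7$ and $I(x)=I(x;\mu,w)$. Partition $\Omega$ into three deterministic regions:

- the *inner* balls $\mathbb B(\mu_k,R)$;
- the set where $|I(x)|\ge2$, whose data points we call *links*;
- the remaining set, called the *bulk*.

The restrictions of $X$ to these regions are independent. If a solution has unit mass in each inner ball and no other mass, then each $x$ is served only by clusters in $I(x)$.

A link or inner point $x$ is *attached* to each $k\in I(x)$. Choose $Q=L^C(n\rho\varepsilon+1)\ge L^4$ so that the expected number of points attached to any cluster is at most $Q/20$. This is possible by Lemma 1. For a given cluster, except with probability $e^{-L^3}$,

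$$\text{at most }Q/2\text{ points are attached to it, and its inner ball has at most }L^C\text{ points}. \tag{14}$$

In $\mathcal G$ we require (14) for every cluster.

Let $N_k'$ and $c_k$ be the number and the mean of the bulk points in $V_k$. Call the bulk *regular* if $n/2\le N_k'\le2Bn$ and $|c_k-\mu_k|\le2\varepsilon L$ for all $k$. This holds on $\mathcal G$ by (8) and (14), because $Q=\xi n\varepsilon$.

Suppose center $k$ moves from $y$ to $y'$ within its inner ball. The cost of the bulk changes by exactly $N_k'(|y'-c_k|^2-|y-c_k|^2)$. By (5), the total change for the attached points has absolute value at most

$$\eta:=14LRQ=L^C\varepsilon(n\rho\varepsilon+1)=\xi n\varepsilon^2. \tag{15}$$

Call $k$ *ambiguous* if its inner ball contains distinct data points $y,y'$ with

$$N_k'\,\big||y-c_k|^2-|y'-c_k|^2\big|\le\eta.$$

Given a regular bulk, these events are independent of one another and of the links. For fixed $y$, the admissible $y'$ form a set of volume at most $CR^{d-2}\eta/n$. By the Mecke formula, each event therefore has conditional probability at most

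$$Cn^2R^d\cdot R^{d-2}\eta/n\le L^C\big(\rho+(n\varepsilon)^{-1}\big)=:\pi. \tag{16}$$

Let $z_k$ be the inner data point of cluster $k$ nearest to $c_k$. On $\mathcal G$, if $k$ is not ambiguous, then every optimal solution of (2) or (3) puts all the mass of cluster $k$ at $z_k$. Indeed, move a mass $\tau>0$ from another point to $z_k$, together with its assignments. This saves more than $\tau\eta$ on the bulk and costs at most $\tau\eta$ on the attached points.

### C.2. A Fractional Optimum Needs a Cycle

Form the bipartite graph of ambiguous clusters and links, in which a link $x$ is adjacent to the ambiguous members of $I(x)$. We show that (3) is tight on $\mathcal G$ if this graph is a forest.

Let $\nu$ be optimal, and let $\nu_k$ be its restriction to $B_k$. By Proposition 1, each $\nu_k$ is a probability measure. For a link $x$, let $\omega=\sum_{k\in I(x)}\omega_k$ attain $\ell(x,\nu)$, with $\omega_k\le\nu_k$.

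Draw an index $k$ with probability $|\omega_k|$, and draw $y_k$ from $\omega_k/|\omega_k|$. For each other $l\in I(x)$, draw $y_l$ from $(\nu_l-\omega_l)/(1-|\omega_l|)$. This couples the measures $\nu_k$, $k\in I(x)$, in such a way that

$$\mathbb E\min_{k\in I(x)}D(x,y_k)\le\ell(x,\nu).$$

The measures of unambiguous clusters are point masses. On a forest, we can root each tree and sample outward to obtain one joint law of $(y_1,\dots,y_K)$ that extends all these couplings. Its expected cost in (2) is at most $F(\nu)$, so (3) is tight.

### C.3. Counting Cycles

A cycle consists of $j\ge2$ distinct ambiguous clusters and $j$ distinct links. Consecutive means are within $3L$ of each other, so there are at most $KL^{Cj}$ possible sequences of clusters.

By Lemma 1, the expected number of links attached to two given clusters is at most $\kappa=L^Cn\rho\varepsilon$. By the Mecke formula, the links required by a given sequence exist with probability at most $\min(1,\kappa)^j$. Given a regular bulk, the clusters are all ambiguous with probability at most $\pi^j$, independently of the links.

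By (16), $\pi\min(1,\kappa)\le L^C\rho$. The probability that $\mathcal G$ holds and a cycle exists is thus at most

$$K\sum_{j\ge2}(L^C\rho)^j\le KL^{C'}\rho^2,$$

for a constant $C'$ depending only on $d$ and $B$. Adding $\Pr[\mathcal G^c]$ proves (a). ∎

## D. Proof of Theorem 1(b)

Condition on a regular bulk, and put $\rho_1=e^{-\Delta_1^2/8}$. For each pair $k,l$ with $|a_k-a_l|\le\Delta_1$, we construct an event $\mathcal E_{kl}$ with three properties:

- it depends only on the bulk and on the other points within $8L$ of $a_k$;
- its conditional probability is at least $L^{-C}\rho_1^2$;
- on $\mathcal G\cap\mathcal E_{kl}$, program (3) is not tight.

By packing, we can choose $ML^{-C}$ such pairs at mutual distance more than $20L$. Their events are conditionally independent, and (b) follows.

### D.1. The Surroundings of the Pair

Let $z=(c_k+c_l)/2$ and $h=|c_l-c_k|/2$. Let $e$ be the unit vector from $c_k$ to $c_l$, and choose a unit vector $e'\perp e$. Write points as $x=z+\alpha e+x_\perp$ with $x_\perp\perp e$, and define

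$$S^\pm=\{x:|\alpha|\le\varepsilon/4,\ |x_\perp|\le1,\ \pm x_\perp\cdot e'\ge1/2\}.$$

We have $h^2\le(4/9+o(1))\Delta^2$. By the parallelogram law, every third reference center has squared distance at least $(5/9-o(1))\Delta^2$ from $z$. Hence $S^\pm\subset\Omega$, and $I(x)=\{k,l\}$ on $S^\pm$.

On these sets $|x-a_k|^2\le\Delta_1^2/4+C$. Each of them therefore has $f$-mass at least $\kappa_1=cn\rho_1\varepsilon$. Put $m_1=\max(1,\kappa_1/2)$.

Reveal all data outside $\mathbb B(c_k,2\varepsilon)\cup\mathbb B(c_l,2\varepsilon)$, and impose three conditions.

1. Each of $S^+$ and $S^-$ contains at least $m_1$ points.
2. At most $Q/2$ revealed points are attached to each of $k$ and $l$.
3. Every other cluster $j$ whose mean is within $3L$ of $a_k$ or $a_l$ is unambiguous and has a nonempty inner ball.

Condition 1 has probability at least $c\min(1,\kappa_1)^2$. This is at least $e^{-L^2}$, since $\Delta_1\le4L/3$. Condition 2 fails with probability at most $2e^{-L^3}$. Condition 3 is independent of the first two and has probability at least $1/2$, by (16). The three conditions therefore hold together with probability at least $c\min(1,\kappa_1)^2$.

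### D.2. Two Exemplars in Each Cluster

Let $\zeta=L^{-2}$. Suppose the two unrevealed balls contain exactly the four points

$$p^\pm=c_k\pm\varepsilon e'+O(\zeta\varepsilon),\qquad q^\pm=c_l\pm\varepsilon e+O(\zeta\varepsilon).$$

Fix the center of each cluster $j$ from condition 3 at $z_j$. Consider a data point $x$ with $I(x)\cap\{k,l\}\ne\emptyset$. When clusters $k$ and $l$ use $p^\sigma$ and $q^{\sigma'}$, with $\sigma,\sigma'\in\{\pm1\}$, write the cost of $x$ as

$$g_x^0+\sigma g_x^1+\sigma'g_x^2+\sigma\sigma'J_x.$$

Put $\Phi_i=\sum_xg_x^i$ for $i=0,1,2$.

For $x\in S^+\cup S^-$ and $D_0=h^2+|x_\perp|^2$, expanding the squares gives

$$D(x,p^\pm)=D_0+2h\alpha\mp2\varepsilon\,x_\perp\cdot e'+o(\varepsilon),$$
$$D(x,q^\pm)=D_0-2h\alpha\pm2h\varepsilon+o(\varepsilon).$$

Since $h$ is large and $|\alpha|\le\varepsilon/4$, we get $D(x,q^-)<D(x,p^\pm)<D(x,q^+)$. It follows that

$$J_x=\tfrac14\big(D(x,p^+)-D(x,p^-)\big)=-\varepsilon\,x_\perp\cdot e'+o(\varepsilon).$$

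Thus $J_x\le-\varepsilon/3$ on $S^+$ and $J_x\ge\varepsilon/3$ on $S^-$. By condition 1,

$$\sum_x|J_x|-\Big|\sum_xJ_x\Big|\ge\tfrac23m_1\varepsilon. \tag{17}$$

Let $\mathcal E_{kl}$ be the event that conditions 1–3 hold, that the two balls contain exactly such a quadruple, and that

$$|\Phi_1|,\ |\Phi_2|\le m_1\varepsilon/4. \tag{18}$$

On $\mathcal G\cap\mathcal E_{kl}$, an optimum of (2) uses $z_j$ for the clusters in condition 3. It uses one of $p^\pm$ in cluster $k$. Indeed, every other inner point is at least $2\varepsilon$ from $c_k$, so by (15) replacing it with $p^+$ would lower the cost. Likewise it uses one of $q^\pm$ in cluster $l$. Its cost on the points under consideration is therefore at least

$$\Phi_0-|\Phi_1|-|\Phi_2|-\Big|\sum_xJ_x\Big|.$$

Now keep all other centers, and put mass $1/2$ on each of $p^\pm,q^\pm$. Each $x$ may separately average over the two sign pairs with $\sigma=\sigma'$, or over the two with $\sigma=-\sigma'$. The cost on the same points is then at most $\Phi_0-\sum_x|J_x|$. All other costs and the penalty are unchanged. By (17) and (18), this fractional solution is strictly cheaper.

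### D.3. The Probability of Two Near Ties

Fix $p^-\in\mathbb B(c_k-\varepsilon e',\zeta\varepsilon)$ and $q^-\in\mathbb B(c_l-\varepsilon e,\zeta\varepsilon)$. Fix unit vectors $\theta,\theta'$ within $\zeta$ of $e',e$ respectively. Write $p^+=c_k+\varepsilon r\theta$ and $q^+=c_l+\varepsilon r'\theta'$. By condition 2 and (15),

$$\Phi_1=\tfrac12N_k'\big(|p^+-c_k|^2-|p^--c_k|^2\big)+O(\eta),$$

and the analogous formula holds for $\Phi_2$. Both functions are $Cn\varepsilon^2$-Lipschitz in $(r,r')$ near $(1,1)$. The bulk contributes $Cn\varepsilon^2$ to the Lipschitz constant, and the attached points contribute at most $CLQ\varepsilon$.

Consider the square $[1-2\zeta,1+2\zeta]^2$. Since $\eta\ll\zeta n\varepsilon^2$, the function $\Phi_1$ is negative on the side $r=1-2\zeta$ and positive on the opposite side. The same holds for $\Phi_2$ and $r'$. By the Poincaré–Miranda theorem, two continuous functions with these signs have a common zero in the square.

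Thus (18) holds on a square around that zero of side $\delta_1=cm_1/(n\varepsilon)\ll\zeta$. Integrating over $p^-,q^-,\theta,\theta'$ shows that the admissible quadruples have volume at least $\varepsilon^{4d}L^{-C}\delta_1^2$.

On the two balls the intensity is at least $c\varepsilon^{-d}$, and the total $f$-mass is at most $C$. They therefore contain exactly one admissible quadruple with probability at least $L^{-C}\delta_1^2$. Altogether,

$$\Pr[\mathcal E_{kl}\mid\text{bulk}]\ge L^{-C}\Big(\frac{\min(1,\kappa_1)\max(1,\kappa_1)}{n\varepsilon}\Big)^2=L^{-C}\Big(\frac{\kappa_1}{n\varepsilon}\Big)^2\ge L^{-C'}\rho_1^2.\qquad∎$$

## E. Proof of Theorem 2

Program (3) is a linear program whose constraint matrix has entries in $\{0,\pm1\}$. Such programs can be solved with a number of real arithmetic operations polynomial in their dimensions (Vavasis & Ye, 1996). The remaining steps are polynomial because of the stopping rule.

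On $\mathcal G$, Proposition 1 shows that step 1 finds the correct $K$ and points $\hat y_k\in B_k$. Put $j=\lceil20L/\log L\rceil$. Then $j\le L$, $KL^{-j}\le N^{-19}$ and $L^{Cj}=N^{O(1)}$.

### E.1. The Exemplar-Based Objective

On $\mathcal G$, the radius in step 2 satisfies $2t\le r\le\varepsilon L^4$. The candidates of $k$ therefore include $X\cap B_k$ and lie in the inner ball. There are at most $L^C$ of them by (14).

For any choice of one candidate per cluster, each $x$ is served by a cluster in $I_r(x)$. A discarded candidate belongs to no optimum, since replacing it with $y'$ strictly lowers the cost. The cost of each point depends on the choices in at most one component. Hence step 2 returns an optimum if its searches finish.

We have $I_r(x)\subset I(x)$. So all bulk points of $V_k$ are private to $k$, and every other point private to or shared by $k$ is attached to $k$. If distinct candidates $y,y'$ both survive, neither discards the other. Consequently

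$$N_k'\big||y-c_k|^2-|y'-c_k|^2\big|\le\sum_{x\text{ attached to }k}|D(x,y)-D(x,y')|\le\eta,$$

and $k$ is ambiguous.

A component of size at least $j$ thus contains $j$ ambiguous clusters that are connected in the graph joining means at distance at most $3L$. This graph has degree at most $L^C$, so it has at most $KL^{Cj}$ connected sets of size $j$. By (16), the probability that $\mathcal G$ holds and one of these sets is entirely ambiguous is at most

$$K(L^C\pi)^j\le KL^{-j}\le N^{-19}.$$

Otherwise every search has at most $L^{Cj}=N^{O(1)}$ choices.

### E.2. The Original Objective

Write $\|y\|=\max_k|y_k|$. For a finite set $Y$, let $\Lambda_Y$ be one Lloyd step on $Y$. Ties go to the lowest index, and the center of an empty cell stays in place.

On $\mathcal G$, let $y^*\in\prod_kB_k$ minimize (1). Every nearest-center assignment for $y^*$ is optimal, so $\Lambda_X(y^*)=y^*$.

**Contraction.** Let $Y$ be obtained from $X$ by deleting at most $L$ points, and suppose $u=\|y-y^*\|\le L^{-2}$. By (5), a point that belongs to cell $k$ for exactly one of $y$ and $y^*$ lies in $T_k(y^*,14Lu)$. Both cells contain at least $cn$ points, all within $2L$ of $\mu_k$. Therefore (7) gives

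$$\|\Lambda_Y(y)-y^*\|\le\frac{L^C}{n}(n\rho u+1)\le\frac u2+\frac{L^C}{n}. \tag{19}$$

By induction, Lloyd iterations started in $\prod_kB_k$ stay in the range where (19) applies. After $2\lceil\log|X|\rceil$ or $2\lceil L\rceil$ steps, they are within $L^C/n$ of $y^*$.

Choose $C_1$ so that the radius $r$ in step 3 exceeds this bound. Then the optimal cluster of every $x$ belongs to $I_r(x)$. The sum of squares of a cluster depends on the assignments in at most one component. Hence step 3 returns an optimum if its searches finish. Each $I_r(x)$ has at most $L^C$ elements, so it remains to rule out a connected set of $j$ shared points.

**Removing the dependence on the shared points.** For any finite $Y$, let $\tilde y(Y)$ be the result of $2\lceil L\rceil$ applications of $\Lambda_Y$ to the deterministic point $\mu$.

Suppose $\mathcal G$ holds and $x_1,\dots,x_j$ form a connected set of shared points. Order them so that each $x_i$ with $i\ge2$ is joined to an earlier point. It is then within $3L$ of that point.

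Put $Y=X\setminus\{x_1,\dots,x_j\}$. By (19), both $\tilde y(Y)$ and $\hat y$ are within $L^C/n$ of $y^*$. Thus $\tilde y(Y)\in\mathcal Y$. Moreover, for a deterministic $w'=L^C/n$, all the $x_i$ lie in

$$T(Y)=\bigcup_kT_k(\tilde y(Y),w').$$

Set $T(Y)=\emptyset$ whenever $\tilde y(Y)\notin\mathcal Y$. By the first part of Lemma 1, for every $Y$ the set $T(Y)$ has $f$-mass at most $KL^C\rho$. Its intersection with any ball of radius $3L$ has $f$-mass at most $L^C\rho$.

Apply the Mecke formula to the ordered tuples that lie in $T(X\setminus\{x_1,\dots,x_j\})$ and in which each point after the first is within $3L$ of an earlier one. Their expected number is at most

$$KL^C\rho\,(jL^C\rho)^{j-1}\le KL^{-j}\le N^{-19}.$$

So, outside $\mathcal G^c$ and one further event of probability at most $N^{-19}$, every component in step 3 has fewer than $j$ points. Its search then has at most $L^{Cj}=N^{O(1)}$ choices. Together with Section E.1, the total failure probability is at most $3N^{-19}\le N^{-10}$. ∎
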